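\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,enumerate,float}
\usepackage{algorithm,algpseudocode}
\usepackage{geometry,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\cP}{\mathcal P}
\newcommand{\cF}{\mathcal F}
\newcommand{\ii}{\mathrm i}
\newcommand{\ee}{\mathrm e}
\newcommand{\tP}{\widetilde P}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}
\begin{frontmatter}

\title{A sharp inner iteration threshold for a switching proximal
gradient method in constrained difference-of-convex optimization}
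\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The majorization-guided switching proximal gradient method of Liu, Zhang
and Yang finds an $\eps$-KKT point of a constrained difference-of-convex
program by spending $T=O(\eps^{-2})$ switching steps on each of
$O(\eps^{-2})$ convex surrogates. We ask whether smaller stepsizes and
more outer iterations can compensate for a shorter inner loop. We
consider Lipschitz data under a uniform Slater condition, and run the
method without its termination tests, with fixed parameters and one
regularization modulus for all components. If the subtracted convex terms
vanish, a constant $T$ suffices and the total cost remains
$O(\eps^{-4})$. In general, the order of $T$ cannot be reduced. For
$3\le T\le c\eps^{-2}$ and every admissible choice of the other
parameters, we construct a problem in $\R^7$, with a parameter-dependent
number of constraints, on which the outer iterates enter a cycle and
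never come within $\eps$ of an $\eps$-KKT point. The best accuracy that
can be guaranteed uniformly in the number of constraints is therefore
$\Theta(T^{-1/2})$, even with unlimited outer iterations. With a single
convex constraint, in dimension at most $1/\eps$, the same budgets force
$2^{\Omega(1/\eps)}$ outer iterations in the worst case.
\end{abstract}

\end{frontmatter}

\noindent\textbf{MSC Code}: 65Y20, 90C26, 90C30, 90C60

\section{Introduction}

This paper concerns difference-of-convex (DC) programs of the form
\begin{equation}\label{eq:problem}
\begin{aligned}
\min_{x\in\R^n}\quad&F(x):=f(x)+P_1(x)-P_2(x)\\
\mathrm{s.t.}\quad&G_i(x):=g_i(x)+Q_{i1}(x)-Q_{i2}(x)\le0,
\qquad i\in[m]:=\{1,\ldots,m\},
\end{aligned}
\end{equation}
with feasible set $\cF$ and a given starting point $x^0\in\cF$. We
measure the data by a single constant $M\ge1$.

\begin{assumption}\label{ass:data}
The data of \eqref{eq:problem} have the following properties.
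\begin{enumerate}[(i)]
\item The functions $f$ and $g_i$ are $M$-Lipschitz and have
$1$-Lipschitz gradients.
\item The functions $P_1,P_2,Q_{i1},Q_{i2}$ are convex and $M$-Lipschitz.
\item The set $\Omega_0:=\{x\in\cF:F(x)\le F(x^0)\}$ is bounded, and on
this set $F\ge F(x^0)-M$ and $G_i\ge-M$ for all $i\in[m]$.
\end{enumerate}
\end{assumption}

Switching methods, which go back to Polyak~\cite{Polyak}, update the
objective when the constraints hold up to a tolerance and update a
violated constraint otherwise. For nonconvex problems they are often
applied to a sequence of convex subproblems. This was done for weakly
convex data in \cite{MaLinYang,JiaGrimmer} and for DC data in \cite{He}.
Liu, Zhang and Yang~\cite{LZY} use the individual proximal mappings of
$P_1$ and $Q_{i1}$ in the inner loop. Under a uniform Slater condition,
their majorization-guided switching proximal gradient method (MGSPG)
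reaches an $\eps$-KKT point after $O(\eps^{-2})$ outer iterations of
$T=O(\eps^{-2})$ updates each. Neither count depends on $n$ or $m$.

The inner budget $T$ is the part of this result that one would most
expect to improve. If the surrogates have modulus $\mu$, the inner error
is $O(1/(\mu T))$. This suggests reducing $T$ while increasing $\mu$,
which amounts to taking smaller steps and relinearizing more often. For
weakly convex problems, Huang and Lin~\cite{HuangLin} showed that a
switching subgradient method attains $O(\eps^{-4})$ with no inner loop at
all. Single-loop methods of a different kind, which track Moreau
envelopes, also exist for DC objectives without functional
constraints~\cite{Hu}.

Existing lower bounds do not decide whether this exchange is possible for
\eqref{eq:problem}. Li and Pan~\cite{LiPan} prove that weakly convex
minimization requires $\Omega(\eps^{-4})$ subgradient queries, which
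bounds the total work but not its division between the two loops. The
sharp bounds for the DC algorithm in \cite{Abbas,GrattonToint} count
exactly solved subproblems. For the unconstrained subgradient method,
pathological trajectories on path-differentiable functions are given in
\cite{Rios}, and rates on semialgebraic functions in \cite{Chzhen}.

We answer the question for MGSPG with fixed parameters and a common
modulus $\mu$, under Assumption~\ref{ass:data} and the Slater condition
of Section~\ref{sec:prelim}. We omit its termination tests and ask only
that \emph{some} outer iterate be an $\eps$-KKT point. There are three
main results.

First, if $P_2=Q_{i2}=0$, the exchange is possible. Every budget $T$
between a constant and $\eps^{-2}$ gives a total of $O(\eps^{-4})$
updates for a suitable $\mu$ (Theorem~\ref{thm:smooth}).

Second, with nonsmooth subtracted terms, the order of the budget in
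\cite{LZY} is necessary. If $3\le T\le c\eps^{-2}$, then for every
admissible modulus, tolerance and stepsize shift there is a problem in
$\R^7$ on which the method cycles away from all $\eps$-KKT points
(Theorem~\ref{thm:cycle}). The number of constraints in this problem
depends on the parameters. It follows that the best accuracy guaranteed
by parameters independent of $m$ is $\Theta(T^{-1/2})$
(Corollary~\ref{cor:threshold}). The same constraints defeat the
single-loop switching method for a broad family of stepsize rules
(Proposition~\ref{prop:single}).

Third, a threshold of the same order appears with one convex constraint.
There the worst-case cost is $O(\eps^{-4})$ updates for a suitable $T$ of
order $\eps^{-2}$, but at least $2^{\Omega(1/\eps)}$ outer iterations for
$3\le T\le c\eps^{-2}$, in dimension at most $1/\eps$
(Theorem~\ref{thm:one}). These lower bounds concern the stated methods;
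they are not oracle lower bounds for all algorithms.

The threshold has a simple source. In one outer iteration, a slope of
size $\eps$ changes the function values by about $\eps^2/\mu$, while the
switching steps oscillate with amplitude about $1/(\mu T)$. If $\eps^2T$
is small, the oscillation can hide from every inner step a kink that lies
between two consecutive outer iterates. The modulus $\mu$ cancels from
this comparison, so increasing it does not help.

Section~\ref{sec:prelim} defines the stationarity notion and the problem
class. Section~\ref{sec:alg} states the method and the upper bounds.
Section~\ref{sec:lower} contains the lower bounds, and
Section~\ref{sec:conclusion} concludes.

\section{Notation and preliminaries}\label{sec:prelim}

All norms are Euclidean, $[a]_+:=\max\{a,0\}$, and $\partial$ is the
convex subdifferential. The point $\prox_{\gamma R}(v)$ is the minimizer
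of $R+\norm{\cdot-v}^2/(2\gamma)$. We identify $\mathbb C$ with $\R^2$
and write $\ii$ for the imaginary unit. The objective is given the index
$0$, so that $(G_0,g_0,Q_{01},Q_{02}):=(F,f,P_1,P_2)$.

We use the stationarity notion of \cite[Definition~2.2]{LZY}.

\begin{definition}[Approximate KKT point]\label{def:kkt}
A point $x$ is an $\eps$-KKT point if there are $z\in\cF$,
$\lambda\in\R^m_+$, $\xi_1\in\partial P_1(z)$, $\xi_2\in\partial P_2(x)$,
$\zeta_{i1}\in\partial Q_{i1}(z)$ and $\zeta_{i2}\in\partial Q_{i2}(x)$
for which the residual
\[
\mathcal R:=\nabla f(z)+\xi_1-\xi_2
+\sum_{i=1}^m\lambda_i\bigl(\nabla g_i(z)+\zeta_{i1}-\zeta_{i2}\bigr)
\]
satisfies
\[
\norm{\mathcal R}\le\eps,\qquad
\sum_{i=1}^m\lambda_i|G_i(z)|\le\eps,\qquad
\norm{z-x}\le\eps .
\]
We call $z$ a witness. A point is \emph{$\eps$-remote} if no $\eps$-KKT
point lies within distance $\eps$ of it.
\end{definition}

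Given a center $x$, subgradients $\zeta_i\in\partial Q_{i2}(x)$ and a
modulus $\mu\ge1$, define for $i=0,\ldots,m$ the convex models
\begin{align*}
\ell_{i,x}(z)&:=g_i(x)-Q_{i2}(x)+\ip{\nabla g_i(x)-\zeta_i}{z-x}+Q_{i1}(z),\\
H_{i,x}(z)&:=\ell_{i,x}(z)+\frac\mu2\norm{z-x}^2 .
\end{align*}
Both equal $G_i(x)$ at $z=x$. Smoothness of $g_i$ and convexity of
$Q_{i2}$ give
\begin{equation}\label{eq:major}
G_i(z)\le\ell_{i,x}(z)+\tfrac12\norm{z-x}^2\le H_{i,x}(z).
\end{equation}

\begin{assumption}[Uniform Slater condition]\label{ass:slater}
Whenever $\max_{i\in[m]}G_i(x)\le1/M$, and for every choice of the
subgradients $\zeta_i$, there is a point $\bar x$ with
\[
\ell_{i,x}(\bar x)+\norm{\bar x-x}^2\le-1/M,\qquad i\in[m].
\]
\end{assumption}

This implies \cite[Assumption~2.1]{LZY} for the modulus $2$. We denote by
$\cP(M)$ the class of all problems, with any $n$ and $m$, that satisfy
Assumptions~\ref{ass:data} and \ref{ass:slater}. The class grows with
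$M$.

\section{Algorithm}\label{sec:alg}

\subsection{The method with a prescribed inner budget}

We call the parameters $(\mu,\tau,t_0)$ \emph{admissible} if $\mu\ge1$,
$\tau\in[0,1]$ and $t_0\ge0$ is an integer. The stepsizes and weights are
\[
\gamma_t:=\frac{2}{\mu(t+t_0+2)}\le\frac1\mu,\qquad w_t:=t+t_0+1 .
\]

\begin{algorithm}[H]
\caption{MGSPG with inner budget $T$ and no termination tests}
\label{alg}
\begin{algorithmic}[1]
\For{$k=0,1,\ldots$}
\State Put $x:=x^k$ and $z^0:=x$, and choose
$\zeta_i\in\partial Q_{i2}(x)$ for $i=0,\ldots,m$.
\For{$t=0,\ldots,T-1$}
\State If $\max_{i\in[m]}H_{i,x}(z^t)\le\tau$, put $i_t:=0$; otherwise
let $i_t$ attain this maximum.
\State $z^{t+1}:=\prox_{\gamma_tQ_{i_t1}}
\bigl(z^t-\gamma_t[\nabla g_{i_t}(x)-\zeta_{i_t}+\mu(z^t-x)]\bigr)$.
\EndFor
\State $x^{k+1}:=\sum_{t\in I}w_tz^t/\sum_{t\in I}w_t$, where
$I:=\{t<T:i_t=0\}$.
\EndFor
\end{algorithmic}
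\end{algorithm}

By \eqref{eq:major}, convexity and induction, every center $x^k$
satisfies $\max_{i\in[m]}G_i(x^k)\le\tau$. Hence $0\in I$ and the method
is well defined. The point $z^{t+1}$ is the unique solution of
\begin{equation}\label{eq:step}
z^{t+1}-x=(1-\mu\gamma_t)(z^t-x)-\gamma_ta^t,\qquad
a^t\in\partial\ell_{i_t,x}(z^{t+1}).
\end{equation}

The original method \cite[Algorithm~2]{LZY} also has a displacement test
and safeguards for feasibility and descent. These only terminate the run,
so the lower bounds for Algorithm~\ref{alg} remain valid when they are
used. The main result of \cite{LZY} takes the following form on our
class.

\begin{proposition}[{\cite[Theorems~3.1 and 4.2]{LZY}}]\label{prop:LZY}
There is a constant $C=C(M)\ge1$ with the following property. For
$\eps\in(0,1]$, $(\mu,\tau,t_0)=(2,\eps^2/C,0)$ and $T\ge C^2\eps^{-2}$,
on every problem in $\cP(M)$, one of the first $O(\eps^{-2})$ centers is
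an $\eps$-KKT point. The implied constant depends only on $M$.
\end{proposition}

Indeed, the constants in \cite{LZY} are determined by the subgradient
bounds, the constraint slack on $\Omega_0$, the initial gap and the
Slater margin. All of these are controlled by $M$.

\subsection{Constant inner budgets without subtracted terms}

In this subsection the problem lies in $\cP(M)$, $P_2=Q_{i2}=0$, $t_0=0$,
$\mu\ge2$ and $\tau\le1/M$. Each $\ell_{i,x}$ is then $2M$-Lipschitz, and
\begin{equation}\label{eq:twosided}
|\ell_{i,x}(z)-G_i(z)|\le\tfrac12\norm{z-x}^2 .
\end{equation}
Fix a center $x$ and abbreviate $H_i:=H_{i,x}$. Let
$W_t:=\sum_{j<t}w_j=t(t+1)/2$, and let $W_t^I$ be the part of this sum
with $j\in I$. We first show that objective steps carry a fixed share of
the weight, whatever the value of $\mu$.

\begin{lemma}\label{lem:share}
The following statements hold.
\begin{enumerate}[{\rm(i)}]
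\item For all $u\in\R^n$ and $1\le t\le T$,
\begin{equation}\label{eq:telescope}
\frac\mu2W_t\norm{z^t-u}^2\le
\sum_{j<t}w_j\bigl(H_{i_j}(u)-H_{i_j}(z^j)\bigr)+\frac{32M^2t}{\mu}.
\end{equation}
\item Every point at which $\max_{i\in[m]}G_i\le\tau$ lies within
$2M^2\tau$ of $\cF$.
\item With $\kappa:=1/(22M^3)$ and $t_1:=\lceil64M^3\rceil$, we have
$W^I_t\ge\kappa W_t$ for $t_1\le t\le T$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By \eqref{eq:step} and induction, $\norm{z^j-x}\le2M/\mu$ and
$\norm{z^{j+1}-z^j}\le4M\gamma_j$. Each $H_i$ is $4M$-Lipschitz on the
ball of radius $2M/\mu$ about $x$, so
$H_{i_j}(z^j)\le H_{i_j}(z^{j+1})+16M^2\gamma_j$. The proximal gradient
inequality \cite[Lemma~3.1]{LZY} reads
\[
H_{i_j}(z^{j+1})-H_{i_j}(u)\le
\frac{\mu j}4\norm{z^j-u}^2-\frac{\mu(j+2)}4\norm{z^{j+1}-u}^2 .
\]
Add the two estimates, multiply by $w_j=j+1$, and sum using
$w_j\gamma_j\le2/\mu$.

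(ii) In this part, let $x$ be any point with
$\max_{i\in[m]}G_i(x)\le\tau$. Its Slater point can be chosen with
$R:=\norm{\bar x-x}\le2M$. Indeed, if $G_i(x)\le-1/M$ for all $i\in[m]$,
take $\bar x=x$. Otherwise some $i$ has
$\ell_{i,x}(\bar x)>-1/M-2MR$, and Assumption~\ref{ass:slater} gives
$R^2<2MR$. For $\alpha\in[0,1]$ and $u_\alpha:=x+\alpha(\bar x-x)$,
convexity gives
\begin{equation}\label{eq:segment}
\ell_{i,x}(u_\alpha)\le\tau-\alpha/M-\alpha R^2,\qquad i\in[m].
\end{equation}
For $\alpha=M\tau$, this and \eqref{eq:major} show that
$u_\alpha\in\cF$.

(iii) Take $u:=u_{2/\mu}$, so that $\norm{u-x}\le4M/\mu$. By
\eqref{eq:segment}, $H_i(u)\le\tau-2/(\mu M)$ for $i\in[m]$. Thus
$H_{i_j}(u)-H_{i_j}(z^j)$ is at most $-2/(\mu M)$ at a constraint step.
At an objective step it is at most
$2M\norm{u-z^j}+\frac\mu2\norm{u-x}^2\le20M^2/\mu$. Now
\eqref{eq:telescope} yields
\[
0\le20M^2W^I_t-\frac2M(W_t-W^I_t)+32M^2t .
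\]
For $t\ge t_1$ we have $32M^2t\le W_t/M$, and hence
$22M^2W^I_t\ge W_t/M$.
\end{proof}

We combine the lemma with the Moreau envelope argument of Davis and
Drusvyatskiy~\cite{DD}, which was applied to switching methods in
\cite{HuangLin}.

\begin{theorem}[Constant budgets suffice without subtracted terms]
\label{thm:smooth}
There are constants $T_0,\mu_0,C$, depending only on $M$, with the
following property. Consider a problem in $\cP(M)$ with $P_2=0$ and all
$Q_{i2}=0$. If $T\ge T_0$, $\mu\ge\mu_0$, $t_0=0$ and $\tau\le1/M$, then
for every $K\ge1$ one of $x^0,\ldots,x^{K-1}$ is an $\eps_K$-KKT point,
where
\[
\eps_K^2=C\Bigl(\frac\mu K+\tau+\frac1{\mu T}\Bigr).
\]
In particular, for each $T\ge T_0$ and $\eps\in(0,1]$, suitable $\mu$ and
$\tau$ give an $\eps$-KKT center within $O(\eps^{-4}+T\eps^{-2})$
updates.
\end{theorem}

\begin{proof}
Below, $C$ denotes constants that depend only on $M$. Put
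$\rho:=4/\kappa$ and $\mu_0:=2\rho+1$, and choose $T_0\ge t_1$ with
$W_{t_1}\le\kappa W_{T_0}/2$. Define
\[
\varphi(x):=\min_{u\in\cF}\Bigl\{F(u)+\frac\rho2\norm{u-x}^2\Bigr\}.
\]
For a center $x$, let $\hat x$ attain this minimum and put
$D:=\norm{\hat x-x}$.

We first show that $x$ is a $\rho D$-KKT point. By \eqref{eq:major},
$\hat x$ also solves the convex problem of minimizing
$\ell_{0,\hat x}(u)+\norm{u-\hat x}^2+\frac\rho2\norm{u-x}^2$ subject to
$\ell_{i,\hat x}(u)+\norm{u-\hat x}^2\le0$, $i\in[m]$. This problem has a
Slater point by Assumption~\ref{ass:slater}. Its KKT conditions
\cite[Section~28]{Rockafellar} give Definition~\ref{def:kkt} with witness
$\hat x$, exact complementarity and $\mathcal R=\rho(x-\hat x)$.

Next we apply \eqref{eq:telescope} with $u=\hat x$. By
\eqref{eq:twosided}, $H_i(\hat x)\le G_i(\hat x)+\frac{\mu+1}2D^2$. At a
constraint step this gives
$H_{i_j}(\hat x)-H_{i_j}(z^j)\le\frac{\mu+1}2D^2$. At an objective step,
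Lemma~\ref{lem:share}(ii) provides a feasible point within $2M^2\tau$ of
$z^j$. Comparing $\hat x$ with that point and using $\mu\ge2\rho+1$, we
get
\[
F(\hat x)+\frac\rho2D^2\le F(z^j)+\rho\norm{z^j-x}^2+C\tau
\le H_0(z^j)+C\tau .
\]
Hence $H_0(\hat x)-H_0(z^j)\le\frac{\mu+1-\rho}2D^2+C\tau$. It follows
that
\[
\norm{z^t-\hat x}^2\le D^2+\frac1\mu
\Bigl[\Bigl(1-\rho\frac{W^I_t}{W_t}\Bigr)D^2+C\tau+\frac{C}{\mu(t+1)}\Bigr].
\]
This also holds for $t=0$ if the ratio is read as $0$.

Average over $t\in I$ with the weights $w_t/W^I_T$. By
Lemma~\ref{lem:share}(iii), $W^I_T\ge\kappa W_T$, so the indices
$t\ge t_1$ carry at least half of the weight. Each of them has
$\rho W^I_t/W_t\ge4$. The average of $1/(t+1)$ is at most
$2/(\kappa T)$. Thus the next center $x^+$ satisfies
\[
\varphi(x^+)\le F(\hat x)+\frac\rho2\norm{x^+-\hat x}^2
\le\varphi(x)+\frac{\rho}{2\mu}\Bigl[-D^2+C\tau+\frac C{\mu T}\Bigr].
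\]
Since $\varphi(x^0)\le F(x^0)$ and $\varphi\ge F(x^0)-M$, summing over
$K$ outer iterations proves the first claim. For the second, take $\tau$
of order $\eps^2$, $\mu$ of order $\max\{1,\eps^{-2}/T\}$ and $K$ of
order $\mu\eps^{-2}$.
\end{proof}

\section{Lower bound analysis}\label{sec:lower}

We now show that Theorem~\ref{thm:smooth} fails once nonsmooth terms are
subtracted. In Sections~\ref{sec:path}--\ref{sec:one} we fix admissible
parameters, an accuracy $\eps>0$ and a budget with
\begin{equation}\label{eq:budget}
3\le T\le10^{-11}\eps^{-2}.
\end{equation}
The numerical constants have not been optimized.

\subsection{An alternating inner trajectory}\label{sec:path}

Both main examples use variables $(y,s)$ that force objective and
constraint steps to alternate. Put
\[
J:=\Bigl\lfloor\frac{T-1}2\Bigr\rfloor\ge1,\qquad
\delta:=\gamma_{2J},\qquad d:=\frac2{\mu(J+t_0)} .
\]
Direct comparison gives
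\begin{equation}\label{eq:d}
\delta\le d\le3\gamma_{2J-1}\le4\delta,\qquad\mu d\le2 .
\end{equation}
Under alternation, $I=\{0,2,\ldots,2J\}$. For a scalar sequence, a bar
denotes its average over these indices with the weights $w_t$. Starting
from $A_0=B_0=0$, define
\[
A_{t+1}:=(1-\mu\gamma_t)A_t+\gamma_t\mathbf 1_{\{t\text{ even}\}},\qquad
B_{t+1}:=(1-\mu\gamma_t)B_t+\gamma_t\mathbf 1_{\{t\text{ odd}\}},
\]
and put $\Gamma:=A_{2J+1}+B_{2J+1}$. By \eqref{eq:step}, $A_t$ and $B_t$
are the displacements caused by a unit slope in the objective and in the
selected constraint, respectively. Finally, let
\[
(\eta_t,s_t):=
\begin{cases}
(0,\ \tau-d),&t=0,\\
(\gamma_{t-1},\ \tau),&t\text{ odd},\\
(0,\ \tau-\gamma_{t-1}(1+\mu d)),&t\ge2\text{ even},
\end{cases}
\]
and $V_t:=s_t+\eta_t+\frac\mu2\bigl(\eta_t^2+(s_t-s_0)^2\bigr)$.

\begin{lemma}[Alternating trajectory]\label{lem:path}
For $0\le t\le2J+1$ the following statements hold.
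\begin{enumerate}[{\rm(i)}]
\item $A_t+B_t\le\Gamma\le\min\{1/\mu,\,T\delta\}$ and
$\Gamma/12\le\bar A\le\bar B\le\Gamma$.
\item Let $e$ be a unit vector. For $t\le2J$, the points
$(y,s)=(\eta_te,s_t)$ satisfy \eqref{eq:step} with center $(0,s_0)$, with
the model $4|s-\tau|-\ip ey$ for even $t$ and the model $s+\norm y$ for
odd $t$. Moreover, $\eta_t\le1$, $|s_t|\le2$ and $\bar s=s_0$.
\item $V_t\le\tau-\delta/2$ for even $t$, and $V_t\ge\tau+\delta$ for odd
$t$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\pi_t:=(t+t_0)(t+t_0+1)$. A recursion
$U_{t+1}=(1-\mu\gamma_t)U_t+\gamma_tb_t$ is equivalent to
$\pi_{t+1}U_{t+1}=\pi_tU_t+2w_tb_t/\mu$. Hence
$A_t+B_t=(1-\pi_0/\pi_t)/\mu$ for $t\ge1$. This is nondecreasing and at
most $1/\mu$. It is also at most $t\gamma_{t-1}$, because
$\pi_t-\pi_0\le2t(t+t_0)$. In particular,
$\Gamma\le(2J+1)\delta\le T\delta$. For $j\ge1$ the same recursion gives
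\[
w_{2j}B_{2j}=\frac{2j(j+t_0+1)}{\mu(2j+t_0)}
\ge w_{2j}A_{2j}=\frac{2j(j+t_0)}{\mu(2j+t_0)}\ge\frac j\mu .
\]
Since $\sum_{j=0}^Jw_{2j}=(J+1)(J+t_0+1)$, we obtain
\[
\bar A\ge\frac{J}{2\mu(J+t_0+1)}\ge\frac{(2J+1)\delta}{12}\ge\frac\Gamma{12}.
\]

(ii) Let $t$ be even. The $y$-component of \eqref{eq:step} holds because
$\eta_t=0$ and $\eta_{t+1}=\gamma_t$. The $s$-component requires
\[
\frac{(1-\mu\gamma_t)s_t+\mu\gamma_ts_0-\tau}{\gamma_t}\in[-4,4].
\]
This follows from \eqref{eq:d}, which gives $0\le\tau-s_0\le4\gamma_t$
and, for $t\ge2$, $0\le\tau-s_t\le3\gamma_{t-1}\le4\gamma_t$. For odd $t$
we have $s_{t+1}-s_0=(1-\mu\gamma_t)d-\gamma_t$, as required. The
$y$-component of $a^t$ must be
$(1-\mu\gamma_t)\gamma_{t-1}e/\gamma_t$. Its norm is
$(t+t_0)/(t+t_0+1)\le1$, so it is a subgradient of $\norm\cdot$ at $0$.

The bounds on $\eta_t$ and $s_t$ follow from $\gamma_0\le1$,
$\gamma_1\le2/3$ and \eqref{eq:d}. Since $w_{2j}\gamma_{2j-1}=2/\mu$,
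\[
\sum_{j=1}^Jw_{2j}(\tau-s_{2j})=\frac{2J}\mu(1+\mu d)=dJ(J+t_0+2)
=d\sum_{j=1}^Jw_{2j}.
\]
Therefore $\bar s=s_0$.

(iii) For odd $t$, $V_t\ge\tau+\gamma_{t-1}\ge\tau+\delta$. Also
$V_0=\tau-d\le\tau-\delta$. For even $t\ge2$ put $\gamma:=\gamma_{t-1}$,
so that $d\le3\gamma$. Then $s_t-s_0\in[-\gamma,d-\gamma]$, and so
$(s_t-s_0)^2\le\gamma^2+\gamma d$. Using $\mu\gamma\le1$, we get
\[
V_t-\tau\le-\gamma(1+\mu d)+\frac\gamma2(1+\mu d)\le-\frac\delta2 .
\qedhere
\]
\end{proof}

The cycles will lie at constraint level $s_0=\tau-d$, which may be
positive. We therefore need a way to reach them from a feasible start,
and we also need to bound the level set. One construction does both for
the two examples. Let $\nu\in[500\eps,1000\eps]$. By \eqref{eq:budget}
and Lemma~\ref{lem:path}(i),
\begin{equation}\label{eq:small}
\nu\le10^{-2},\qquad\nu^2\Gamma\le10^{-5}\delta,\qquad\mu\Gamma\le1 .
\end{equation}
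We use variables $x=(h,y,s,r)$, where $h,y$ are vectors and $s,r$ are
scalars. A \emph{core} consists of the following data:
\begin{itemize}
\item points $h_1,\ldots,h_N$ of norm at most $3/2$, indexed modulo $N$;
\item convex $3$-Lipschitz functions $\tP_1,\tP_2$ of $(h,y)$ that vanish
at every $(h_k,0)$, and a vector $a_*\in\partial\tP_1(h_1,0)$;
\item constraints with $3$-Lipschitz components, such that $g_i-s$ is an
affine function of $h$, $Q_{i1}=\norm y$, $Q_{i2}$ depends only on
$(h,y)$, and $s-1\le G_i\le s$ when $(h,y)=(h_1,0)$.
\end{itemize}
Put $S:=\sum_{t<T}w_t(A_t+B_t)/\sum_{t<T}w_t\in(0,1]$ and
\begin{align*}
E(x)&:=7\bigl[\norm{(h,y,s)}-4\bigr]_++\bigl[|r|-3/\nu\bigr]_+,\\
\psi(x)&:=\ip{a_*}{(h-h_1,y)}-(4-\nu^2)(s-s_0)+\nu r-\nu^2S .
\end{align*}
We complete the core to a problem \eqref{eq:problem} by setting
\begin{equation}\label{eq:complete}
f:=0,\qquad P_1:=\tP_1+4|s-\tau|+E,\qquad P_2:=\max\{\tP_2,\psi\}.
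\end{equation}
The intended cycle consists of the points $X_k:=(h_k,0,s_0,0)$.

\begin{lemma}[Completion of a core]\label{lem:complete}
There is an absolute constant $M_0$ such that, for every core and a
suitable feasible $x^0$, the following statements hold.
\begin{enumerate}[{\rm(i)}]
\item $P_2=\tP_2$ near each $X_k$.
\item Algorithm~\ref{alg} reaches $X_1$ after finitely many centers, all
of which have $(h,y)=(h_1,0)$. If $\tau\le d$, then $x^0=X_1$.
\item The problem belongs to $\cP(M_0)$.
\item Let $x$ be one of the centers in {\rm(ii)} or one of the points
$X_k$. Let $x'$ be an $\eps$-KKT point with witness $z$ and
$\norm{x'-x}\le\eps$. Then the $(h,y)$-component of $\xi_1-\xi_2$ equals
\[
\tilde\xi_1-(1-\omega)\tilde\xi_2-\omega a_*,\quad\text{where }
\tilde\xi_1\in\partial\tP_1(z),\ \tilde\xi_2\in\partial\tP_2(x'),\
0\le\omega\le\eps/\nu .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
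(i) The subgradient inequality gives
$\psi(X_k)\le\tP_1(h_k,0)-\nu^2S<0=\tP_2(h_k,0)$.

(ii) Let $Y_j:=(h_1,0,s_0-j\nu^2S,-j\nu S)$, so that $Y_0=X_1$. Let $j_0$
be the least $j\ge0$ with $s_0-j\nu^2S\le0$, and put $x^0:=Y_{j_0}$. This
point is feasible. For $j\le j_0$, the point $Y_j$ has $|s|\le2$ and
$|r|\le2/\nu$.

Fix $1\le j\le j_0$. Then $\psi(Y_j)=\nu^2S\bigl(j(3-\nu^2)-1\bigr)>0$,
so $P_2=\psi$ near $Y_j$. Consider the points
$z^t:=Y_j+(A_t+B_t)(0,0,\nu^2,\nu)$ for $t<T$. By \eqref{eq:d} and
\eqref{eq:small}, they satisfy $s<\tau$ and $E=0$, and
\[
H_{i,Y_j}(z^t)\le s_0+\nu^2\Gamma+\mu\nu^2\Gamma^2<\tau,\qquad i\in[m].
\]
Moreover, $(a_*,-4,0)\in\partial P_1(z^t)$, so
$(0,0,-\nu^2,-\nu)\in\partial\ell_{0,Y_j}(z^t)$. By \eqref{eq:step},
these points are the inner iterates, and every step is an objective step.
Their weighted average is $Y_{j-1}$.

(iii) All Lipschitz constants are bounded by an absolute constant, and
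$f$ and $g_i$ are affine. We have
$\tP_1-\tP_2\ge-6\norm{(h-h_1,y)}$ and $\tP_1-\psi\ge-4|s-s_0|-\nu|r|$.
Hence
\[
F(x)\ge\norm{(h,y,s)}+\tfrac12\bigl[|r|-3/\nu\bigr]_+-40,
\qquad F(x^0)\le12 .
\]
The constraints do not depend on $r$, so
Assumption~\ref{ass:data}(iii) follows. Let $\bar x$ be obtained from $x$
by decreasing $s$ by $1/2$. Then
$\ell_{i,x}(\bar x)+\norm{\bar x-x}^2=G_i(x)-1/4$, which gives
Assumption~\ref{ass:slater} for $M_0\ge8$.

(iv) Since $\norm{z-x}\le2\eps$, the function $E$ vanishes near $z$. The
subdifferential rule for a maximum gives the stated form with some
$\omega\in[0,1]$. The $r$-component of $\mathcal R$ is $-\omega\nu$, so
$\omega\le\eps/\nu$.
\end{proof}

\subsection{Cycling in fixed dimension}

We place the centers on a regular polygon, as Goujaud, Taylor and
Dieuleveut~\cite{GTD} did for the heavy-ball method, and attach one
constraint to each vertex. We use two copies $p,q\in\R^2$ of the plane.
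The copy $q$ determines which constraint is largest, and the copy $p$
keeps the residual away from zero.

Let $c_1,\ldots,c_m\in\R^2$ have norm at most $3/2$ and pairwise
distances at least $\Delta>0$. Let $v_1,\ldots,v_m\in\R^2$ satisfy
\begin{equation}\label{eq:v}
\norm{v_i}=\nu,\qquad\norm{v_i-v_k}\le\nu\bigl(\norm{c_i-c_k}+\nu\bigr).
\end{equation}
With $h=(p,q)$ and $y\in\R$, define
\begin{equation}\label{eq:constraints}
g_i:=s-\ip{v_i}{p+q-2c_i},\quad Q_{i1}:=|y|,\quad
Q_{i2}:=\bigl[y+6\nu(\norm{q-c_i}-\Delta/2)\bigr]_+ .
\end{equation}

\begin{lemma}[Small multipliers]\label{lem:mult}
Suppose that $500\eps\le\nu\le10^{-2}$, and let $x$ have
$(p,q,y)=(c_k,c_k,0)$. Then
\begin{equation}\label{eq:order}
G_k(x)=s,\qquad s-1\le G_i(x)\le s-\nu\norm{c_i-c_k},\quad i\in[m].
\end{equation}
If $z\in\cF$ and $\lambda\in\R^m_+$ satisfy $\norm{z-x}\le2\eps$,
$\sum_i\lambda_i|G_i(z)|\le\eps$ and $\norm{\sum_i\lambda_iv_i}\le\eps$,
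then $\sum_i\lambda_i\le1/2$.
\end{lemma}

\begin{proof}
Put $D_i:=\norm{c_i-c_k}\le3$. Clearly $G_k(x)=s$. For $i\ne k$ we have
$D_i\ge\Delta$, so $3\nu D_i\le Q_{i2}(x)\le6\nu D_i$. Also
$|g_i(x)-s|\le2\nu D_i$. This proves \eqref{eq:order}.

The function $G_i-G_k$ is $3$-Lipschitz and $G_k(z)\le0$. Hence
\eqref{eq:order} gives $|G_i(z)|\ge\nu D_i-6\eps$. Writing
$\Lambda:=\sum_i\lambda_i$ and using \eqref{eq:v}, we obtain
\[
\nu\Lambda\le\Bigl\|\sum_i\lambda_iv_i\Bigr\|+\sum_i\lambda_i\norm{v_i-v_k}
\le2\eps+(6\eps+\nu^2)\Lambda .
\]
Since $6\eps+\nu^2\le\nu/2$, it follows that $\Lambda\le4\eps/\nu\le1/2$.
\end{proof}

\begin{theorem}[Cycling below the threshold]\label{thm:cycle}
Let $3\le T\le10^{-11}\eps^{-2}$ and let $(\mu,\tau,t_0)$ be admissible.
There is a problem in $\cP(M_0)$ with $n=7$ and $m=O(1/(\eps\Gamma))$ on
which the centers of Algorithm~\ref{alg} are eventually periodic and are
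all $\eps$-remote. For $t_0=0$, the number of constraints is
$O(\mu/\eps)$.
\end{theorem}

\begin{proof}
Choose $m$ so that $\Delta:=2\sin(\pi/m)$ lies in
$[500\eps\bar B,1000\eps\bar B]$, and put
\[
\nu:=\Delta/\bar B,\qquad c_k:=\ee^{2\pi\ii k/m},\qquad
v_k:=(c_{k+1}-c_k)/\bar B .
\]
Then $\norm{v_k}=\nu$ and $\norm{v_i-v_k}=\nu\norm{c_i-c_k}$, so
\eqref{eq:v} holds. The bound on $m$ follows from $\bar B\ge\Gamma/12$,
and $\Gamma=1/\mu$ when $t_0=0$. Take the core given by the constraints
\eqref{eq:constraints} and
\[
N:=m,\qquad h_k:=(c_k,c_k),\qquad\tP_1:=0,\qquad\tP_2:=y,\qquad a_*:=0,
\]
and complete it by \eqref{eq:complete}.

We claim that the inner iterates at the center $X_k$ are
\begin{equation}\label{eq:inner-many}
z^t=\bigl(h_k+B_t(v_k,v_k),\ \eta_t,\ s_t,\ 0\bigr),\qquad t<T .
\end{equation}
We first evaluate the switching test at these points. The function
$Q_{k2}$ vanishes near $X_k$, so
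\[
H_{k,X_k}(z^t)=V_t-2\nu^2B_t+\mu\nu^2B_t^2\in[V_t-2\nu^2\Gamma,\ V_t].
\]
For $i\ne k$, the function $Q_{i2}$ is differentiable at $X_k$. Its
$y$-derivative is $1$ and its $q$-gradient has norm $6\nu$. Together with
\eqref{eq:order}, this gives
\[
H_{i,X_k}(z^t)\le V_t-\eta_t+8\nu^2B_t+\mu\nu^2B_t^2
\le V_t-\eta_t+9\nu^2\Gamma .
\]
Now apply \eqref{eq:small} and Lemma~\ref{lem:path}(iii). For even $t$,
all constraint models are below $\tau$. For odd $t$ we have
$\eta_t\ge\delta$, so model $k$ exceeds $\tau$ and is the unique largest
one. Thus $i_t=0$ for even $t$ and $i_t=k$ for odd $t$.

The function $E$ vanishes at the points \eqref{eq:inner-many}. By
Lemma~\ref{lem:complete}(i), the objective model is $4|s-\tau|-y+E$. The
model of constraint $k$ is $s+|y|-\ip{(v_k,v_k)}{h-h_k}$.
Lemma~\ref{lem:path}(ii) and the recursion for $B_t$ now verify
\eqref{eq:step}, and the claim follows by induction. The next center is
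\[
\bigl(h_k+\bar B(v_k,v_k),\ 0,\ \bar s,\ 0\bigr)=X_{k+1}.
\]
By Lemma~\ref{lem:complete}(ii), the centers are eventually periodic, and
each of them has $(p,q,y)=(c_k,c_k,0)$ for some $k$.

Suppose that an $\eps$-KKT point lies within $\eps$ of a center. By
Lemma~\ref{lem:complete}(iv), the $p$-component of $\mathcal R$ is
$-\sum_i\lambda_iv_i$. Lemma~\ref{lem:mult} then gives
$\sum_i\lambda_i\le1/2$. Each $Q_{i2}$ is nondecreasing in $y$, so the
$y$-component of $\zeta_{i1}-\zeta_{i2}$ is at most $1$. The
$y$-component of $\mathcal R$ is therefore at most
$-(1-\omega)+1/2<-\eps$, a contradiction.
\end{proof}

\begin{remark}
If $\tau\le d$, all centers in this example are feasible and have the
same objective value $4d$. The feasibility and descent safeguards of
\cite{LZY} then accept every step of the cycle.
\end{remark}

Let $\eps_M(T)$ be the infimum of all $\eps>0$ for which one admissible
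choice of $(\mu,\tau,t_0)$ makes Algorithm~\ref{alg} generate an
$\eps$-KKT center on every problem in $\cP(M)$. The number of outer
iterations is unrestricted.

\begin{corollary}[Sharp inner threshold]\label{cor:threshold}
For each fixed $M\ge M_0$, we have $\eps_M(T)=\Theta(T^{-1/2})$ as
$T\to\infty$. On the subclass with $P_2=Q_{i2}=0$, the corresponding
infimum is $0$ for every $T\ge T_0$.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:cycle} gives $\eps_M(T)^2\ge10^{-11}/T$ for $T\ge3$.
Proposition~\ref{prop:LZY} gives $\eps_M(T)^2\le C^2/T$ for $T\ge C^2$.
The last statement follows from Theorem~\ref{thm:smooth}.
\end{proof}

\subsection{A single convex constraint}\label{sec:one}

Theorem~\ref{thm:cycle} leaves open whether a short inner loop is
efficient when there are few constraints, or when the parameters may
depend on $m$. We now rule this out. With one convex constraint, all
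pieces of the cycle must fit into the two convex functions $P_1$ and
$P_2$. For this we need a closed curve that moves away from its
supporting hyperplanes at a linear rate over many scales. We obtain it
from a lacunary series of Weierstrass type; see \cite{Zygmund}.

For an integer $L\ge1$, define curves in $\mathbb C^{L+1}$ by
\[
h(\theta):=\Bigl(\ee^{\ii\theta},
\bigl(L^{-1/2}2^{-j}\ee^{\ii2^j\theta}\bigr)_{j=1}^L\Bigr),\qquad
u(\theta):=\Bigl(L^{-1}\ee^{\ii\theta},
\bigl(L^{-1/2}\ee^{\ii2^j\theta}\bigr)_{j=1}^L\Bigr).
\]
The norms of $h(\theta)$, $h'(\theta)$ and $u(\theta)$ are at most
$\sqrt2$, and
\begin{equation}\label{eq:Z}
\ip{u(\theta)}{h(\theta)-h(\theta')}=\frac{Z(\theta-\theta')}L,\qquad
Z(\phi):=\sum_{j=0}^L2^{-j}\bigl(1-\cos(2^j\phi)\bigr).
\end{equation}

\begin{lemma}\label{lem:Z}
The function $Z$ has the following properties.
\begin{enumerate}[{\rm(i)}]
\item $Z(\phi)\le4|\phi|$ for all $\phi$, and $Z(\phi)\ge|\phi|/\pi$ for
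$2^{-L-1}\pi\le|\phi|\le\pi$.
\item For all real $\alpha,\phi,\Delta$,
\[
(1-\alpha)Z(\phi)+\alpha Z(\phi-\Delta)\ge\alpha(1-\alpha)Z(\Delta).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The $j$th term is at most $\min\{2^{j-1}\phi^2,2^{1-j}\}$. The terms
with $2^j|\phi|\le2$ sum to at most $2|\phi|$, and so do the others. In
the stated range, some $j\in\{0,\ldots,L\}$ has
$2^j|\phi|\in[\pi/2,\pi]$. The corresponding term is at least
$2^{-j}\ge|\phi|/\pi$.

(ii) With $\chi(\theta):=(2^{-(j+1)/2}\ee^{\ii2^j\theta})_{j=0}^L$, we
have $Z(\theta-\theta')=\norm{\chi(\theta)-\chi(\theta')}^2$. The left
side minus the right side therefore equals
$\norm{\chi(\phi)-(1-\alpha)\chi(0)-\alpha\chi(\Delta)}^2$.
\end{proof}

\begin{theorem}[Exponential cost with one convex constraint]
\label{thm:one}
There is an absolute constant $c>0$ with the following property. Let
$3\le T\le c\eps^{-2}$ and let $(\mu,\tau,t_0)$ be admissible. There is a
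problem in $\cP(M_0)$ with $n\le1/\eps$, $m=1$, $f=0$, $g_1$ affine and
$Q_{12}=0$ on which the centers $x^k$ of Algorithm~\ref{alg} are
$\eps$-remote for all $k\le2^{c/\eps}$.
\end{theorem}

\begin{proof}
Take $c\le10^{-11}$, and note that $\eps^2\le c/3$. Choose $N$ so that
$\Delta:=2\pi/N$ lies in $[500\eps\bar A,1000\eps\bar A]$. Put
$\nu:=\Delta/\bar A$ and $L:=\lfloor1/(30000\eps)\rfloor$. Then
\begin{equation}\label{eq:nuL}
1/120\le\nu L\le1/30 .
\end{equation}
We show that the method either moves exponentially slowly or can be made
to cycle.

\smallskip\noindent\emph{Case 1: $N>2^{L+2}$.}
Here $\Gamma\le12\bar A=24\pi/(N\nu)\le2^{-L}/\eps$. Take $n=1$,
$F(x)=P_1(x)=|x-1|$, $G_1=g_1\equiv-1$ and $x^0=0$. By \eqref{eq:step},
$|z^t-x^k|\le A_t+B_t\le\Gamma$ for $t<T$, so $|x^k|\le k\Gamma$. Every
$\eps$-KKT point is within $\eps$ of $1$. Hence $x^k$ is $\eps$-remote
for $k\le\eps2^{L-1}$. If $c$ is small enough, then
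$\eps2^{L-1}\ge2^{c/\eps}$ whenever $\eps^2\le c/3$.

\smallskip\noindent\emph{Case 2: $N\le2^{L+2}$.}
Put
\[
h_k:=h(k\Delta),\qquad u_k:=u(k\Delta),\qquad
v_k:=(h_{k+1}-h_k)/\bar A,
\]
so that $\norm{v_k}\le\sqrt2\nu$. Choose unit vectors
$e_1,\ldots,e_N\in\R^{8(L+2)}$ with $\ip{e_k}{e_l}\le1/2$ for $k\ne l$.
They can be selected greedily among normalized sign vectors, since by
Hoeffding's inequality each choice excludes at most a fraction
$\ee^{-(L+2)}$ of those vectors. Define
\begin{align*}
\tP_1(h,y)&:=\max_l\bigl\{\ip{u_l}{h-h_l}+\ip{e_l}y\bigr\},\\
\tP_2(h,y)&:=\max_l\bigl\{\ip{u_l+v_l}{h-h_l}+2\ip{e_l}y\bigr\},
\qquad G_1:=s+\norm y .
\end{align*}
All affine pieces are $3$-Lipschitz.

Fix $k$, and let $\phi_l\in(-\pi,\pi]$ be congruent to $(l-k)\Delta$
modulo $2\pi$. For $l\ne k$ we have $|\phi_l|\ge\Delta\ge2^{-L-1}\pi$.
By \eqref{eq:Z}, Lemma~\ref{lem:Z}(i) and \eqref{eq:nuL}, the value of
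the $l$th piece of either function at $(h_k,0)$ is at most
\begin{equation}\label{eq:gap}
-\frac{|\phi_l|}{\pi L}+2\nu|\phi_l|\le-\frac{|\phi_l|}{4L}.
\end{equation}
The $k$th pieces vanish there, so they are the only active ones. We thus
have a core with $a_*:=(u_1,e_1)$, which we complete by
\eqref{eq:complete}. The dimension is $10L+20\le1/\eps$.

We claim that the inner iterates at $X_k$ are
\[
z^t=(h_k+A_tv_k,\ \eta_te_k,\ s_t,\ 0),\qquad t<T .
\]
At these points $E=0$ and
$V_t\le H_{1,X_k}(z^t)\le V_t+\nu^2\Gamma$. By \eqref{eq:small} and
Lemma~\ref{lem:path}(iii), the test selects the objective exactly at even
$t$. The constraint steps satisfy \eqref{eq:step} by
Lemma~\ref{lem:path}(ii).

For the objective steps, note that
$\nabla P_2(X_k)=(u_k+v_k,2e_k,0,0)$. It suffices to show that the $k$th
piece of $\tP_1$ is active at $z^t$ for every odd $t$. The subgradient of
the objective model at $z^t$ can then be chosen with $(h,y)$-component
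$-(v_k,e_k)$, and Lemma~\ref{lem:path}(ii) applies again. Write
\[
h_k+A_tv_k=(1-\alpha)h_k+\alpha h_{k+1},\qquad\alpha:=A_t/\bar A\le12 .
\]
By \eqref{eq:Z}, the $h$-part of piece $l$ at this point equals
$-[(1-\alpha)Z(\phi_l)+\alpha Z(\phi_l-\Delta)]/L$. For $l=k$ this is
$-\alpha Z(\Delta)/L$. By Lemma~\ref{lem:Z}, \eqref{eq:nuL} and
\eqref{eq:small}, the $h$-part of piece $l$ exceeds that of piece $k$ by
at most
\[
\frac{\alpha^2Z(\Delta)}L\le\frac{4\alpha\nu A_t}L\le\frac{48\nu\Gamma}L
\le5760\,\nu^2\Gamma<\frac\delta2 .
\]
For $l\ne k$, the $y$-part of piece $k$ exceeds that of piece $l$ by at
least $\eta_t/2\ge\delta/2$. Hence piece $k$ is active, and the claim
follows. The next center is $(h_k+\bar Av_k,0,\bar s,0)=X_{k+1}$.

It remains to show that all centers are $\eps$-remote. Each has
$(h,y)=(h_k,0)$ for some $k$. Suppose that $x'$ and $z$ are as in
Lemma~\ref{lem:complete}(iv). Both lie within $2\eps$ of the center. The
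difference of two pieces is $6$-Lipschitz, so by \eqref{eq:gap} every
piece $l$ active at $x'$ or $z$ has $|\phi_l|\le48L\eps\le1/100$. Let
$b:=(\ii\ee^{\ii k\Delta},0,\ldots,0)$, a unit vector in the $h$-space.
For these indices $l$,
\[
|\ip{u_l}b|=\frac{|\sin\phi_l|}L\le48\eps,\qquad
\ip{v_l}b=\frac{\sin(\phi_l+\Delta)-\sin\phi_l}{\bar A}\ge\frac\nu2 .
\]
Also $\omega|\ip{u_1}b|\le\eps/(\nu L)\le120\eps$. The constraint does
not depend on $h$, so the component of $-\mathcal R$ along $b$ is at
least
\[
(1-\omega)\frac\nu2-96\eps-120\eps\ge\frac\nu2-217\eps>\eps .
\]
This contradicts $\norm{\mathcal R}\le\eps$.
\end{proof}

\subsection{The single-loop method}

Finally, we consider the method with no inner loop and no averaging:
\begin{equation}\label{eq:single}
x^{t+1}=\prox_{\gamma_tQ_{i_t1}}
\bigl(x^t-\gamma_t[\nabla g_{i_t}(x^t)-\zeta^t]\bigr),\qquad
\zeta^t\in\partial Q_{i_t2}(x^t).
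\end{equation}
Here $i_t=0$ if $\max_{i\in[m]}G_i(x^t)\le\tau_t$, and otherwise $i_t$ is
a most violated constraint. A \emph{scalar rule} chooses
$\tau_t\in[0,1]$ and $\gamma_t\in(0,1]$ deterministically from $t$, the
observed values of $F$ and $\max_{i\in[m]}G_i$, and the observed norms of
the subgradients of the selected functions. Prescribed schedules and
Polyak-type stepsizes capped at $1$ are examples.

\begin{proposition}[No uniform bound for the single loop]
\label{prop:single}
For every $\eps\le10^{-5}$, every scalar rule and every integer $K\ge1$,
there is a problem in $\cP(M_0)$ with $n=5$ and $m\le K+1$ on which the
iterates $x^0,\ldots,x^K$ of \eqref{eq:single} are all $\eps$-remote. On
this problem, these iterates coincide with those of the switching
subgradient method.
\end{proposition}

\begin{proof}
Let $\nu:=500\eps$ and $x=(p,q,s)$. Take $f:=-s$,
$P_1:=2[\norm x-4]_+$ and $P_2:=0$, together with the constraints
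\eqref{eq:constraints} restricted to $y=0$. It remains to choose $c_i$
and $v_i$.

Run the rule for $K$ steps on the scalar sequence that starts at $s=0$,
adds $\gamma_t$ if $s\le\tau_t$, and subtracts $\gamma_t$ otherwise.
Report the objective value $-s$, the constraint value $s$, and the
subgradient norm $1$ for the objective or $\sqrt{1+2\nu^2}$ for a
constraint. The sequence stays in $[-1,2]$. Let
$\beta_1,\ldots,\beta_{m-1}$ be the stepsizes of its constraint steps,
and put $\beta_m:=1$.

Starting from $c_1=1$, move counterclockwise along the unit circle by
chords of lengths $\nu\beta_i$, and write $c_{i+1}=c_i+\beta_iv_i$. The
vector $v_i$ is $\ii\nu c_i$ rotated by the angle
$\arcsin(\nu\beta_i/2)\in(0,\nu)$. Hence \eqref{eq:v} holds, and its
inequality is strict. Now rotate $v_1,v_2,\ldots$ in turn by arbitrarily
small angles, keeping $c_{i+1}=c_i+\beta_iv_i$, so that the points $c_i$
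become distinct. This preserves \eqref{eq:v} and $\norm{c_i}\le3/2$. Let
$\Delta>0$ be the least distance among these points, and put
$x^0:=(c_1,c_1,0)$. Since $F\ge\norm x-8$, membership in $\cP(M_0)$
follows as in Lemma~\ref{lem:complete}(iii), after enlarging $M_0$ if
necessary.

At $(c_k,c_k,s)$, constraint $k$ is the unique largest one by
\eqref{eq:order}. It has value $s$ and gradient $(-v_k,-v_k,1)$. We have
$Q_{i1}=0$, and $P_1$ vanishes near all such points with $s\in[-1,2]$. By
induction, $s$ follows the scalar sequence, the $k$th constraint step
moves both $p$ and $q$ from $c_k$ to $c_{k+1}$, and every update is a
plain gradient step.

If an $\eps$-KKT point were within $\eps$ of an iterate, the
$p$-component of $\mathcal R$ and Lemma~\ref{lem:mult} would give
$\sum_i\lambda_i\le1/2$. The $s$-component would give
$\sum_i\lambda_i\ge1-\eps$, a contradiction.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

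For MGSPG with fixed parameters and a common modulus, on Lipschitz
problems with a uniform Slater condition, we have determined the order of
the necessary inner budget. A constant budget is enough when no convex
terms are subtracted. In general, the order $\eps^{-2}$ used in
\cite{LZY} is needed. Below a constant multiple of it, no parameter
choice independent of the number of constraints guarantees an $\eps$-KKT
point, and one convex constraint already forces exponentially many outer
iterations in the worst case. Our results for Algorithm~\ref{alg} do not
cover unequal moduli or parameters that change between outer iterations,
and we have not proved an upper bound matching Theorem~\ref{thm:one}.

\end{document}
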